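\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\X{\mathbb X}
\def\F{\mathcal F}
\def\T{\mathcal T}
\def\cS{\mathcal S}
\def\cH{\mathcal H}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Dynamic risk measures without the zero-one law and BSDEs with jumps and delayed generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
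\maketitle

\begin{abstract}
In a Brownian--Poisson filtration, we consider normalized dynamic risk measures on bounded positions which are monotone, additive with respect to constants and consistent along stopping times, but need not obey the zero-one law. We prove that those satisfying a short-maturity domination condition are exactly the ones induced by BSDEs with jumps whose generator depends on the past of the solution and satisfies a one-sided Lipschitz inequality involving a drawdown. Without jumps, this correspondence is a bijection. These equations, reflected or not, are well posed for bounded data, whatever the horizon and the Lipschitz constant. Next, for the delayed generators of Delong and Imkeller under a smallness condition, we give a necessary and sufficient condition for the comparison principle. Finally, for the risk measures of our representation theorem and bounded rewards, we solve the robust optimal stopping problem from every initial stopping time.
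\end{abstract}

\noindent\textbf{MSC}: Primary: 60H10, 91G70; Secondary: 60G40, 93E20\\
\textbf{Keywords}: Backward stochastic differential equations; Delayed generators; Jump processes; Dynamic risk measures; Representation theorem; Comparison principle; Optimal stopping.

\section{Introduction}
The axiomatic study of risk measures goes back to Artzner et al.\ \cite{ADEH}. In continuous time, backward stochastic differential equations (BSDEs) are their main source of examples \cite{RG}: the risk of a position $\xi$ with maturity $\tau$ is $\rho^{\xi,\tau}=-X^{\xi,\tau}$, where $X^{\xi,\tau}$ solves a BSDE with terminal value $\xi$. This choice is justified by the converse theorems of Coquet, Hu, M\'emin and Peng \cite{CHMP} and Peng \cite{Peng}, by which every dominated, dynamically consistent evaluation in a Brownian filtration comes from a BSDE. There are extensions to jumps \cite{Royer}, to general filtrations \cite{Cohen} and to other classes of risk measures \cite{DPR,Zheng,FLRZ}. All of them concern risk measures that obey the \emph{zero-one law}: two positions that agree on an event of $\F_t$ have the same risk at time $t$ on that event. This law forbids an agent to be influenced by her earlier assessments.

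Such an influence is modelled by the BSDEs with time-delayed generator of Delong and Imkeller \cite{DI1,DI2}, in which the generator depends on the past of the solution $(Y,Z,U)$. They are well posed under a smallness condition, and for some special generators without it \cite{CN}. Tuo and Aman \cite{TA} proposed to use them as dynamic risk measures and to extend to them the robust optimal stopping theory of Quenez and Sulem \cite{QS}. The obstacle is that the comparison principle can fail \cite{DI1}, so that a better position may be assigned a larger risk. For this reason the statements of \cite{TA} on comparison and stopping are confined to a random interval defined through the solutions themselves, whose length is not controlled.

Two questions underlie this program. Which dynamic risk measures are governed by delayed BSDEs? And which delayed BSDEs satisfy the comparison principle?

Our main result, Theorem \ref{rep}, addresses the first question. Consider a normalized risk measure on bounded positions which is monotone, additive with respect to constants and consistent along stopping times. Suppose that, for $\tau\le t+h$,
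\[
X^{\xi+\zeta,\tau}(t)-X^{\xi,\tau}(t)\le \E[\zeta|\F_t]+C\big(\sqrt{h\Var(\zeta|\F_t)}+h\|\zeta\|_\infty\big).
\]
These axioms do not mention the past of the risk process, and the last term allows the risk to depend on all scenarios, realized or not. We prove that they nevertheless characterize a class of delayed BSDEs with jumps. In the Brownian case, such risk measures are in bijection with the path-dependent generators that vanish at $0$ and satisfy, for some $\mu$,
\begin{equation}\label{brown}
\mathsf f(t,x,z)-\mathsf f(t,x',z')\le \mu\Big(\max_{s\le t}(x-x')(s)-(x-x')(t)\Big)+\mu|z-z'|.
\end{equation}
Thus, under these axioms, memory is the only way in which the zero-one law can fail. Neither $\mu$ nor the horizon has to be small.

Theorem \ref{iff} answers the second question for the generators of \cite{DI2}, under a smallness condition implied by the one recalled in \cite[Theorem 2.2]{TA}. Comparison holds for all maturities if and only if the generator does not depend on the past of $Z$, is nondecreasing in the past of the pair $(Y,Y+U)$, and has slope at least $-1$ in the present value of $U$. In particular, if the generator involves only $Z$ and $U$, as in the introduction of \cite{TA}, comparison holds only when there is no delay.

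Theorem \ref{stop} then solves the robust stopping problem of \cite{TA} from every initial stopping time $\sigma$, for bounded rewards and the generators of the representation theorem. The value is given by a reflected equation whose obstacle is switched on at $\sigma$. Unlike in \cite{QS}, the equation reflected from time $0$ does not give the value at later times in general.

The closest earlier result on comparison is that of Zheng and Zong \cite[Proposition 2.6]{ZZ}. They prove the sufficiency part without jumps, by an iteration of Peng and Yang \cite{PY} which we also use. Necessary and sufficient conditions are known for BSDEs with jumps and no delay \cite{Zhu} and for forward functional equations \cite{HW}. Our proof of the representation borrows the discrete Doob decomposition of Rao \cite{Rao} and the extension formula of McShane \cite{McS}. Its key step is to stop and truncate the difference of two risk processes, which turns a bound over all scenarios into a bound along each path. No result of \cite{TA} is used.

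Section 2 contains the notation, the axioms and some lemmas. Section 3 treats existence and uniqueness. The representation theorem is proved in Section 4 and the comparison criterion in Section 5. Section 6 deals with robust optimal stopping.

\section{Formulation of the problem}
Fix $T>0$. On a complete probability space, let $W$ be a $d$-dimensional Brownian motion, $d\geq1$, and $N$ an independent Poisson random measure on $[0,T]\times E$, $E=\R^\ell\setminus\{0\}$, with compensator $dt\,m(de)$. The measure $m$ is $\sigma$-finite and may be zero. Let $\tilde N$ be the compensated measure, $(\F_t)$ the completed filtration of $(W,N)$, $\mathcal P$ the predictable $\sigma$-field and $\T$ the set of stopping times with values in $[0,T]$. We write $\E_t$ and $\Var_t$ for the conditional mean and variance given $\F_t$. For processes, ``a.e.'' refers to $d\P\otimes dt$. We use the following spaces.
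\begin{itemize}
\item $L^2_m=L^2(E,m)$, with norm $\|\cdot\|_m$ and scalar product $\langle\cdot,\cdot\rangle$.
\item $\cS^p$, $p=2,\infty$: adapted rcll processes $X$ with $\sup_t|X(t)|\in L^p$. We set $X_-(t)=X(t-)$ and $X(0-)=X(0)$.
\item $\cH^2$ and $\cH^2_m$: predictable processes, square integrable for $d\P\otimes dt$, with values in a Euclidean space and in $L^2_m$ respectively.
\item $\mathcal K^2$: predictable nondecreasing processes in $\cS^2$ starting from $0$.
\end{itemize}
Put $M^{Z,U}(t)=\int_0^tZ(s)dW(s)+\int_0^t\int_EU(s,e)\tilde N(ds,de)$. We say that $R$ is an \emph{It\^o process with coefficients} $(b,Z,U)$ if $dR=-b\,dt+dM^{Z,U}$, where $b$ is predictable, $\E\int_0^T|b|dt<\infty$ and $(Z,U)\in\cH^2\times\cH_m^2$.

\subsection{Preliminary results}
For $\mu>0$, define the nonnegative sublinear function
\[
g_\mu(z,u)=\mu|z|+\sup\{\langle\theta,u\rangle:\ \theta\ge-1,\ \|\theta\|_m\le\mu\},\qquad (z,u)\in\R^d\times L^2_m.
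\]

\begin{lemma}\label{trunc}
If $C\ge0$, $\mu\ge C+1$ and $u\in L^2_m$, then
\[
\inf_{r>0}\Big\{C\|u\vee(-r)\|_m+Cr+\int_E(u+r)^-dm\Big\}\le g_\mu(0,u).
\]
\end{lemma}
\begin{proof}
Note that $(u+r)^-\le |u|\wedge(u^2/r)$. With $\theta_r=(u/r)\vee(-1)$, the expression in braces equals
\[
\langle\theta_r,u\rangle+r\big(C\|\theta_r\|_m+C-\|\theta_r\|_m^2\big).
\]
The function $r\mapsto\|\theta_r\|_m$ is continuous and vanishes at infinity. If it takes the value $\mu$ at some $r$, the second term is nonpositive there. Otherwise it stays below $\mu$, and we let $r\downarrow0$.
\end{proof}

The next lemma is a form of the classical comparison argument \cite{Royer,QS}.

\begin{lemma}\label{max}
Let $\tau\in\T$, $c\in\R$ and $D\in\cS^2$. Suppose that $dD=-b\,dt-dK+dK'+dM^{Z,U}$ on $[0,\tau]$, with $b,Z\in\cH^2$, $U\in\cH^2_m$ and $K,K'\in\mathcal K^2$. Suppose that $D(\tau)\le0$ and that, on $\{D_->0\}\cap[0,\tau]$, we have $dK=0$ and $b\le cD_-+g_\mu(Z,U)$. Then $D\le0$ on $[0,\tau]$.
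\end{lemma}
\begin{proof}
Replacing $D$ by $e^{ct}D$, we may take $c=0$. Stop all processes at $\tau$. Given $\eps>0$, choose predictable $q,\theta$ with $|q|\le\mu$, $\|\theta\|_m\le\mu$, $\theta\ge-1$ and $g_\mu(Z,U)\le q\cdot Z+\langle\theta,U\rangle+\eps$. Fix $t$ and let
\[
J=\int_t^\cdot\one_{\{D_->0\}}\big(dM^{Z,U}-(q\cdot Z+\langle\theta,U\rangle)ds\big).
\]
Tanaka's formula gives $D(t)^+\le-J(T)+\eps T$. The stochastic exponential $\Gamma$ of $M^{q,\theta}-M^{q,\theta}(t)$ is a nonnegative square integrable martingale on $[t,T]$. By It\^o's formula $\Gamma J$ is a local martingale, and it is a martingale because $\Gamma,J\in\cS^2$. Multiplying by $\Gamma(T)$ and applying $\E_t$, we get $D(t)^+\le\eps T$.
\end{proof}

\begin{lemma}\label{steer}
There is a countable set $\mathcal C$ of deterministic step functions $k:[0,T]\to\R^d$ with the following property. Almost surely, for every $\eps>0$ and every $w\in C[0,T]$ with $w(0)=0$, some $k\in\mathcal C$ satisfies $\sup|k|\le\eps$ and $\sup_t|\int_0^tk\,dW-w(t)|\le\eps$.
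\end{lemma}
\begin{proof}
Let $r_n$ be the Rademacher functions on $[0,T]$ and $B^n=\int_0^\cdot r_n\,dW^1$. Each $B^n$ is a Brownian motion. The Gaussian pairs $(B^n,W)$ are tight and their cross covariances tend to $0$, so they converge in law to a pair $(B,W)$ of independent Brownian motions.

Let $O$ be a nonempty open set of paths starting from $0$, and $G$ the event that no $B^n$ lies in $O$. Take a continuous $\chi\not\equiv0$ with $0\le\chi\le\one_O$. Approximating $\one_G$ in $L^1$ by bounded continuous functions of $W$, we obtain $0=\E[\one_G\chi(B^n)]\to\P(G)\E\chi(B)$. Wiener measure has full support, so $\P(G)=0$. Letting $O$ run through a countable base shows that $\{B^n\}$ is almost surely dense. Take for $\mathcal C$ the rational multiples of the functions $(r_n,0,\dots,0)$.
\end{proof}

For $n\ge1$ put $h=2^{-n}T$ and $t_k=kh$. Let $\Pi_n$ be the conditional expectation, for $d\P\otimes dt$, given the sets $A\times(t_k,t_{k+1}]$ with $A\in\F_{t_k}$. These $\sigma$-fields increase to $\mathcal P$ on $\Omega\times(0,T]$. Hence $\Pi_nb\to b$ a.e.\ and in $L^1$ for every integrable predictable $b$. For $R\in\cS^\infty$, define step processes by
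\[
b_n[R]=h^{-1}\E_{t_k}[R(t_k)-R(t_{k+1})],\qquad v_n[R]=h^{-1}\Var_{t_k}R(t_{k+1})\qquad\text{on }(t_k,t_{k+1}].
\]

\begin{lemma}\label{diff}
If $R\in\cS^\infty$ is an It\^o process with coefficients $(b,Z,U)$, then $b_n[R]\to b$ and $v_n[R]\to|Z|^2+\|U\|_m^2$ in measure.
\end{lemma}
\begin{proof}
We have $b_n[R]=\Pi_nb$. Let $R^n=R(t_k)$ on $(t_k,t_{k+1}]$. By It\^o's formula,
\[
v_n[R]+h\,b_n[R]^2=\Pi_n\big(|Z|^2+\|U\|_m^2\big)-2\Pi_n\big((R_--R^n)b\big).
\]
The last term tends to $0$ in $L^1$, since $R^n\to R_-$ boundedly.
\end{proof}

\subsection{Properties of dynamic risk measures}
A \emph{dynamic risk measure} is a family $\rho^{\xi,\tau}=-X^{\xi,\tau}\in\cS^\infty$, indexed by $\tau\in\T$ and $\xi\in L^\infty(\F_\tau)$, such that $X^{\xi,\tau}(t)=\xi$ for $t\ge\tau$. We consider the following properties.
\begin{description}
\item[(R1)] $X^{0,\tau}=0$, and $X^{\xi+c,\tau}=X^{\xi,\tau}+c$ for every constant $c$.
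\item[(R2)] If $\xi\le\xi'$, then $X^{\xi,\tau}\le X^{\xi',\tau}$.
\item[(R3)] If $\sigma\le\tau$ are stopping times and $\eta=X^{\xi,\tau}(\sigma)$, then $X^{\eta,\sigma}=X^{\xi,\tau}(\cdot\wedge\sigma)$.
\item[(R4)] There is a constant $C$ such that, for all $t\in[0,T]$, $h>0$, $\tau\le t+h$ and $\xi,\zeta\in L^\infty(\F_\tau)$,
\[
X^{\xi+\zeta,\tau}(t)-X^{\xi,\tau}(t)\le\E_t\zeta+C\big(\sqrt{h\Var_t\zeta}+h\|\zeta\|_\infty\big).
\]
\end{description}
Property (R4) plays the role of the domination hypothesis of \cite{CHMP,Peng}. It bounds the Sharpe ratio of the premium for an additional position, up to an error proportional to the time to maturity. In (R1), only deterministic amounts of cash are added.

\subsection{Monetary delayed generators}
For $X\in\cS^\infty$, let $\hat X(s,e)$ be the conditional expectation of $X(s)$ given $\mathcal P\otimes\mathcal B(E)$ under the measure $\P(d\omega)N(\omega;ds,de)$. On this $\sigma$-field, that measure equals $d\P\otimes ds\otimes dm$. One should read $\hat X(s,e)$ as the value that $X$ would have taken had a jump with mark $e$ occurred at time $s$. If $X$ is the sum of $M^{Z,U}$ and a predictable rcll process, then $\hat X=X_-+U$, because predictable processes do not jump at the atoms of $N$. Define the running maximum and the \emph{drawdown} of $X$ by
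\[
X^\star(t)=\max\Big\{\sup_{s\le t}X(s-),\ \esssup_{(s,e)\in[0,t]\times E}\hat X(s,e)\Big\},\qquad \Lambda X=X^\star-X_-.
\]
The essential supremum is taken for fixed $\omega$, with respect to $ds\otimes dm$, and is omitted if $m=0$. The process $X^\star$ is adapted, nondecreasing and left continuous. The map $\Lambda$ is subadditive, vanishes on constants and satisfies $0\le\Lambda X\le2\|X\|_\infty$.

\begin{lemma}\label{star}
Let $X\in\cS^\infty$, $a\in\R$ and $\tau\in\T$.
\begin{itemize}
\item[(i)] If $X\le a$ on $[0,\tau]$, then $X^\star\le a$ on $[0,\tau]$.
\item[(ii)] Let $X$ be an It\^o process with $X(0)\le a$, and $\sigma_a=\inf\{t:X^\star(t)>a\}\wedge T$. Then $\{X^\star\le a\}=[0,\sigma_a]$, and $X\le a$ on $[0,\sigma_a]$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The interval $[0,\tau]$ is predictable, so $\hat X\le a$ on it. (ii) The first assertion follows from left continuity and monotonicity. Hence $X_-\le a$ on $[0,\sigma_a]$, and the predictable set $\{s\le\sigma_a,\ X(s-)+U(s,e)>a\}$ is null for the compensator of $N$. Almost surely it contains no atom of $N$, and $X$ has no other jumps.
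\end{proof}

\begin{definition}
A \emph{monetary generator} assigns to each $X\in\cS^\infty$ a $\mathcal P\otimes\mathcal B(\R^d\times L^2_m)$-measurable real function $f(t,X,z,u)$, such that $f^0=f(\cdot,0,0,0)$ is bounded and the following holds for some $\mu>0$.
\begin{description}
\item[(M)] For all $X,X'\in\cS^\infty$, a.e., for all $z,z',u,u'$,
\[
f(t,X,z,u)-f(t,X',z',u')\le\mu\Lambda(X-X')(t)+g_\mu(z-z',u-u').
\]
\end{description}
It is \emph{normalized} if $f^0=0$.
\end{definition}

By (M), adding a constant to $X$ does not change $f$. Moreover $f(t,X,z,u)$ is Lipschitz, scenario by scenario, in the paths of $X$ and $\hat X$ before $t$. So $f$ is a delayed coefficient of the same kind as the functional Lipschitz coefficients of \cite[Chapter V]{Protter}. Along a solution, it sees the past of $Y$ and $Y+U$, and the present of $Z$ and $U$.

\begin{example}\label{ex}
For $\lambda>0$, the generator $f=\lambda(X(0)-X(t-))$ is monetary. For the maturity $T$ it gives
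\[
X^{\xi,T}(t)=e^{-\lambda(T-t)}\E_t\xi+(1-e^{-\lambda(T-t)})\E\xi,
\]
which violates the zero-one law. This agent is biased towards her prior, as in the non-Bayesian updating of Epstein \cite{Ep}. Other monetary generators are $\min\{\Lambda X(t),|z|\}$ and $\int_0^t\int_E(\hat X(s,e)-X(t-))\pi(e)m(de)ds$, with $0\le\pi\in L^1(m)$. The last one remembers the consequences of jumps that did not occur.
\end{example}

\section{Reflected BSDEs with jumps and monetary delayed generator}
Let $\tau\in\T$ and $\xi\in L^\infty(\F_\tau)$. Let $S\in\cS^\infty$ satisfy $S(\tau)\le\xi$. We look for $(Y,Z,U,K)\in\cS^\infty\times\cH^2\times\cH_m^2\times\mathcal K^2$ such that, on $[0,\tau]$,
\begin{equation}\label{RBSDE}
\begin{gathered}
dY(t)=-f(t,Y,Z(t),U(t))dt-dK(t)+dM^{Z,U}(t),\qquad Y(\tau)=\xi,\\
Y\ge S,\qquad\int_0^\tau(Y_--S_-)dK=0.
\end{gathered}
\end{equation}
After $\tau$, the processes $Y,K$ are constant and $Z,U$ vanish. We also allow $S=-\infty$ and $K=0$, which is the non-reflected equation. A \emph{supersolution} is a process $Y'\in\cS^\infty$ such that $Y'(\tau)\ge\xi$ and, on $[0,\tau]$,
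\[
Y'\ge S,\qquad dY'=-b'dt-dK'+dM^{Z',U'},\qquad b'\ge f(\cdot,Y',Z',U'),
\]
for some $b',Z'\in\cH^2$, $U'\in\cH^2_m$ and $K'\in\mathcal K^2$.

We recall the results without delay. Let the driver be a predictable function of $(t,y,z,u)$, uniformly Lipschitz in $(y,z,u)$, whose value at $0$ is in $\cH^2$. Then the BSDE with terminal value in $L^2$ has a unique square integrable solution \cite{TL}. So has the reflected BSDE with an obstacle in $\cS^2$ that ends at the terminal value. Its process $K$ is continuous if the obstacle is left upper semicontinuous (l.u.s.c.) along stopping times \cite[Theorem 3.3]{QS}. A random maturity is covered by multiplying the driver by $\one_{[0,\tau]}$ and using the obstacle $S\one_{[0,\tau)}+\xi\one_{[\tau,T]}$.

\begin{theorem}\label{wp}
Let $f$ be a monetary generator, with arbitrary $\mu$ and $T$, and let $\tau,\xi,S$ be as above. Then \eqref{RBSDE} has a unique solution with $Y$ bounded. Moreover $Y\le Y'$ on $[0,\tau]$ for every supersolution $Y'$.
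\end{theorem}
\begin{proof}
For $X\in\cS^\infty$, let $Y=\Phi(X)$ solve the equation without delay whose driver is
\begin{equation}\label{frozen}
f(t,X,z,u)+\mu(X(t-)-y),
\end{equation}
and let $b$ be the value of this driver along the solution. By (M),
\[
\pm b\le\|f^0\|_\infty+\mu(\|X\|_\infty\mp Y_-)+g_\mu(\pm Z,\pm U).
\]
Lemma \ref{max}, applied to $Y-c$ and $-Y-c$ for a large constant $c$, shows that $Y$ is bounded. The solutions of \eqref{RBSDE} are the fixed points of $\Phi:\cS^\infty\to\cS^\infty$.

Suppose that $X-X'\le a$ on $[0,\tau]$, with $a\ge0$. Let $Y'$ be a supersolution for the driver \eqref{frozen} built from $X'$, and put $D=Y-Y'$. By (M) and Lemma \ref{star}(i),
\[
b-b'\le\mu\big((X-X')^\star-D_-\big)+g_\mu(Z-Z',U-U')\le\mu(a-D_-)+g_\mu(Z-Z',U-U').
\]
The function $w(t)=a(1-e^{-\mu(T-t)})$ is nonnegative and satisfies $\dot w=-\mu(a-w)$. On $\{D_->w\}$ we have $Y_->S_-$, so $dK=0$ there. Lemma \ref{max} applies to $D-w$, with the constant $-\mu$, and gives
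\[
Y-Y'\le(1-e^{-\mu T})a\quad\text{on }[0,\tau].
\]
Taking $Y'=\Phi(X')$, we see that $\Phi$ is a contraction. Finally, let $X=Y$ be the solution, $X'=Y'$ a supersolution of \eqref{RBSDE} and $a=\|\sup_{[0,\tau]}(Y-Y')^+\|_\infty$. The same estimate gives $a=0$.
\end{proof}

The risk measure \emph{induced by} $f$ is defined by $X^{\xi,\tau}=Y$, where $Y$ solves \eqref{RBSDE} with $S=-\infty$.

\section{Representation of dynamic risk measures by delayed BSDEs}
\begin{theorem}\label{rep}
A dynamic risk measure on bounded positions satisfies {\rm(R1)--(R4)} if and only if it is induced by a normalized monetary generator. If {\rm(R4)} holds with constant $C$, one can take $\mu=C+1$.
\end{theorem}
\begin{proof}
Suppose first that the risk measure is induced by such a generator $f$. Uniqueness in Theorem \ref{wp} gives (R1). It also gives (R3), since $f(\cdot,X,z,u)=f(\cdot,X(\cdot\wedge\sigma),z,u)$ on $[0,\sigma]$ by Lemma \ref{star}(i). The comparison with supersolutions gives (R2).

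To check (R4), let $D=X^{\xi+\zeta,\tau}-X^{\xi,\tau}$ have coefficients $(b,Z,U)$, and let $\eps=\|\zeta\|_\infty$. By (R1) and (R2), $|D|\le\eps$. Hence $|b|\le\mu(2\eps+|Z|+\|U\|_m)$. Put
\[
B=\Big(\E_t\Big|\int_{t\wedge\tau}^\tau b\,ds\Big|^2\Big)^{1/2},\qquad I=\Big(\E_t\int_{t\wedge\tau}^\tau(|Z|^2+\|U\|_m^2)ds\Big)^{1/2}.
\]
Then $|D(t)-\E_t\zeta|\le B\le2\mu\eps h+\mu\sqrt{2h}\,I$ and $I\le\sqrt{\Var_t\zeta}+B$. This gives (R4) when $8\mu^2h\le1$. For larger $h$, use $|D(t)-\E_t\zeta|\le2\eps\le16\mu^2h\eps$.

Conversely, assume (R1)--(R4) and put $\mu=C+1$.

\medskip\noindent\emph{Step 1: each $Y=X^{\xi,\tau}$ is an It\^o process with $b\in\cH^2$.}
Write $b_n=b_n[Y]$ and $v_n=v_n[Y]$. Use (R3) at $\tau\wedge t_{k+1}$, and compare the position $Y(t_{k+1})$ with $0$ by (R4), in both orders. This gives
\[
|b_n|\le C(\sqrt{v_n}+\|Y\|_\infty).
\]
On the other hand, $\E_{t_k}Y(t_{k+1})^2=hv_n+(Y(t_k)-hb_n)^2$ on $(t_k,t_{k+1}]$. Summing over $k$, we get
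\[
\E\int_0^Tv_n\,dt\le\|Y\|_\infty^2+2\|Y\|_\infty\E\int_0^T|b_n|dt.
\]
The two inequalities show that $(b_n)$ is bounded in $\cH^2$. Since $\Pi_nb_{n+1}=b_n$, there is $b\in\cH^2$ with $b_n=\Pi_nb$ for all $n$. Thus $Y+\int_0^\cdot b\,ds$ is a square integrable martingale along dyadic times, hence at all times by right continuity. Martingale representation provides $Z$ and $U$. We denote the coefficients by $(b^{\xi,\tau},Z^{\xi,\tau},U^{\xi,\tau})$. They vanish after $\tau$.

\medskip\noindent\emph{Step 2: a pathwise inequality.}
Let $Y=X^{\xi,\tau}$ and $Y'=X^{\xi',\tau'}$, and let $(\beta,Z,U)$ be the coefficients of $D=Y-Y'$. We claim that
\begin{equation}\label{key}
\beta\le\mu\Lambda D+g_\mu(Z,U)\quad\text{a.e. on }[0,\tau\wedge\tau'].
\end{equation}
Fix rational numbers $a\ge D(0)$ and $r>0$. Let $\sigma=\sigma_a\wedge\tau\wedge\tau'$, where $\sigma_a$ is associated with $D$ by Lemma \ref{star}(ii). For $\eps>0$, take a convex $C^2$ function $\varphi$ which is constant on $(-\infty,-r-\eps]$ and equals the identity on $[-r,\infty)$. Then $x\vee(-r-\eps)\le\varphi(x)\le x\vee(-r)$. The process
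\[
R=\varphi\big(D(\cdot\wedge\sigma)-a\big)
\]
satisfies $-r-\eps\le R\le0$ in every scenario, because $D\le a$ on $[0,\sigma]$.

Put $\nu=\sigma\wedge t_{k+1}$. We have $Y(\nu)\le a+Y'(\nu)+R(\nu)$ and $R(\nu)=R(t_{k+1})$. Using (R1)--(R3) in the first line and (R3), (R4) in the second, we obtain
\begin{align*}
Y(t_k\wedge\sigma)&\le a+X^{Y'(\nu)+R(\nu),\nu}(t_k)\\
&\le a+Y'(t_k\wedge\sigma)+\E_{t_k}R(t_{k+1})+Ch\big(\sqrt{v_n[R]}+r+\eps\big).
\end{align*}
On the event $\{D(t_k\wedge\sigma)-a>-r\}$ we have $D(t_k\wedge\sigma)-a=R(t_k)$. On this event, therefore,
\begin{equation}\label{disc}
b_n[R]\le C\big(\sqrt{v_n[R]}+r+\eps\big)\quad\text{on }(t_k,t_{k+1}].
\end{equation}
Let $p=D_--a+r$ and $G=\{0<t\le\sigma,\ p(t)>0\}$. At each point of $G$, \eqref{disc} holds for all large $n$. By It\^o's formula $R$ is an It\^o process, and on $G$ its coefficients are
\[
\Big(\beta-\int_E(U^\eps-U)dm,\ Z,\ U^\eps\Big),\qquad U^\eps=\varphi(D_--a+U)-(D_--a).
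\]
Here $U\vee(-p-\eps)\le U^\eps\le U\vee(-p)$. We pass to the limit in \eqref{disc} by Lemma \ref{diff}, and then let $\eps\downarrow0$ by dominated convergence. Since $r=p+a-D_-$, we find, a.e.\ on $G$,
\[
\beta\le C(a-D_-)+C|Z|+\Big\{C\|U\vee(-p)\|_m+Cp+\int_E(U+p)^-dm\Big\}.
\]
The exceptional null set can be taken independent of $a$ and $r$. Fix $(\omega,t)$ outside it, with $0<t\le\tau\wedge\tau'$, and a rational $a\ge D^\star(t)$. Then $t\le\sigma$. As $r$ varies, the positive values of $p(t)$ are dense in $(0,\infty)$, and the expression in braces is continuous in $p>0$. Lemma \ref{trunc} gives $\beta\le C(a-D_-)+g_\mu(Z,U)$. Letting $a\downarrow D^\star(t)$ proves \eqref{key}.

\medskip\noindent\emph{Step 3: construction of the generator.}
For $X\in\cS^\infty$ and $(z,u)$ in a countable dense set containing $0$, put
\[
f(\cdot,X,z,u)=\essinf_{(\xi,\tau)}\Big\{b^{\xi,\tau}+\mu\Lambda(X-X^{\xi,\tau})+g_\mu(z-Z^{\xi,\tau},u-U^{\xi,\tau})\Big\}.
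\]
The term indexed by $(\xi,\tau)$ is set equal to $+\infty$ after $\tau$, and the essential infimum is taken among predictable processes. Let $Y=X^{\xi,\tau}$ have coefficients $(b,Z,U)$. Then, a.e.\ on $[0,\tau]$,
\begin{equation}\label{sand}
\begin{aligned}
f(\cdot,X,z,u)&\le b+\mu\Lambda(X-Y)+g_\mu(z-Z,u-U),\\
f(\cdot,X,z,u)&\ge b-\mu\Lambda(Y-X)-g_\mu(Z-z,U-u).
\end{aligned}
\end{equation}
The first inequality holds by definition. The second holds for each term of the infimum, by \eqref{key} and the subadditivity of $\Lambda$ and $g_\mu$.

The choice $(\xi,\tau)=(0,T)$ shows that $f$ is finite and normalized. Subadditivity also gives (M) on the dense set. So $f$ extends by continuity to all $(z,u)$, and (M) and \eqref{sand} hold a.e.\ simultaneously for all $(z,u)$. Taking $X=Y$ and $(z,u)=(Z(t),U(t))$ in \eqref{sand} gives $b=f(\cdot,Y,Z,U)$ on $[0,\tau]$. Thus $Y$ solves the non-reflected equation \eqref{RBSDE}, whose solution is unique by Theorem \ref{wp}.
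\end{proof}

\begin{corollary}\label{bij}
Let $m=0$. The dynamic risk measures satisfying {\rm(R1)--(R4)} are in bijection with the functions $\mathsf f:\Omega\times[0,T]\times C[0,T]\times\R^d\to\R$ which are predictable in $(\omega,t)$, satisfy $\mathsf f(t,0,0)=0$ and satisfy \eqref{brown} for some $\mu$. Two functions are identified if they agree outside a null set of $(\omega,t)$. The process $X^{\xi,\tau}$ is the unique bounded solution of
\[
Y(t)=\xi+\int_t^\tau\mathsf f(s,Y(\cdot\wedge s),Z(s))ds-\int_t^\tau Z(s)dW(s),\qquad0\le t\le\tau.
\]
\end{corollary}
\begin{proof}
Let $(x_j)$ be dense in $C[0,T]$. Given a normalized monetary generator $f$, the functions $f(t,x_j,z)$ satisfy \eqref{brown} outside one null set, so they extend by continuity to a function $\mathsf f$. For continuous $X\in\cS^\infty$ we have, a.e.\ and for all $j$,
\[
|f(t,X,z)-\mathsf f(t,x_j,z)|\le2\mu\sup_{s\le t}|X(s)-x_j(s)|.
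\]
Hence $f(t,X,z)=\mathsf f(t,X(\omega),z)$. Conversely, given $\mathsf f$, the formula $\inf_j\{\mathsf f(t,x_j,z)+\mu\Lambda(X-x_j)(t)\}$ defines a monetary generator that agrees with $\mathsf f$ on continuous processes. By Theorem \ref{rep}, only injectivity remains to be proved.

Suppose that $\mathsf f$ and $\mathsf f'$ induce the same risk measure. For rational $y,z$ and $k\in\mathcal C$, solve the forward equation
\[
Y(t)=y-\int_0^t\mathsf f(s,Y,z+k(s))ds+\int_0^t(z+k(s))dW(s).
\]
When stopped as $|Y|$ reaches any given level, $Y$ is one of the processes $X^{\xi,\tau}$. By uniqueness of its decomposition, $\mathsf f$ and $\mathsf f'$ agree a.e.\ at $(Y,z+k(t))$. Let $x\in C[0,T]$ with $x(0)=y$, and apply Lemma \ref{steer} to $w=x-y+\int_0^\cdot\mathsf f(s,x,z)ds-z\cdot W$. By Gronwall's lemma, for almost every $\omega$, each such $x$ is a uniform limit of paths $Y(\omega)$ with $\sup|k|\to0$. Continuity gives $\mathsf f=\mathsf f'$.
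\end{proof}

\begin{remark}
With jumps, the generator of Theorem \ref{rep} is an operator on processes that satisfies the pathwise inequality (M). In that case we claim neither its uniqueness nor a Borel version on a space of paths.
\end{remark}

\section{Comparison principle for BSDEs with jumps and delayed generator}
We turn to square integrable data and to generators that may depend on the past of all three components. Let $\X=\R\times\R^d\times L^2_m$, with its Hilbert norm $|\cdot|$, and let $\alpha$ be a measure on $[-T,0)$ of mass at most $1$. For $\Theta=(Y,Z,U)$, put $\Theta(s)=(Y(0),0,0)$ if $s<0$, and $\Theta_t=(\Theta(t+v))_{-T\le v<0}$. Given $\tau\in\T$ and $\xi\in L^2(\F_\tau)$, consider
\begin{equation}\label{DI}
dY(t)=-F(t,\Theta(t),\Theta_t)dt+dM^{Z,U}(t)\quad\text{on }[0,\tau],\qquad Y(\tau)=\xi,
\end{equation}
under the following hypotheses.
\begin{description}
\item[(A1)] $F:\Omega\times[0,T]\times\X\times L^2(\alpha;\X)\to\R$ is predictable in $(\omega,t)$, $F^0=F(\cdot,0,0)\in\cH^2$, and
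\[
|F(t,x,\gamma)-F(t,x',\gamma')|^2\le L\Big(|x-x'|^2+\int|\gamma-\gamma'|^2d\alpha\Big).
\]
\item[(A2)] $2LT(1+T)<1$.
\end{description}
The generators of \cite{DI2,TA} take this form once the atom at $0$ of their delay measure is separated. Their condition $9TLe\max(1,T)<1$ implies (A2).

We recall why \eqref{DI} is well posed. For $b\in\cH^2$ vanishing after $\tau$, let $\Theta[\xi,b]=(Y,Z,U)$, where $Y$ is the It\^o process with coefficients $(b,Z,U)$ and $Y(T)=\xi$. Both $\sup_t\E Y(t)^2$ and $\E\int_0^T(|Z|^2+\|U\|_m^2)dt$ are at most $(\|\xi\|_2+\sqrt T\|b\|_{\cH^2})^2$. So, for every $v\in[-T,0]$,
\begin{equation}\label{lin}
\E\int_0^T|\Theta[\xi,b](t+v)|^2dt\le(1+T)\big(\|\xi\|_2+\sqrt T\|b\|_{\cH^2}\big)^2.
\end{equation}
By (A1) and (A2), the map sending $b$ to the value of $\one_{[0,\tau]}F$ along $\Theta[\xi,b]$ is a contraction. Hence \eqref{DI} has a unique solution in $\cS^2\times\cH^2\times\cH^2_m$. The drifts of two solutions with the same maturity satisfy
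\begin{equation}\label{stab}
\|b-b'\|_{\cH^2}\le C_{L,T}\|\xi-\xi'\|_2.
\end{equation}

Write $(y,z,u)\succeq(y',z',u')$ if $y\ge y'$ and $y+u\ge y'+u'$ $m$-a.e. No condition is put on $z$ and $z'$. For elements of $L^2(\alpha;\X)$, this relation is understood $\alpha$-a.e. A \emph{past at time} $t$ is an element of $L^2(\alpha;\X)$ that equals a constant of the form $(c,0,0)$ on $[-T,-t)$.

\begin{theorem}\label{iff}
Under {\rm(A1)} and {\rm(A2)}, the following are equivalent.
\begin{itemize}
\item[(i)] For all $\tau\in\T$ and $\xi\le\xi'$ in $L^2(\F_\tau)$, the solutions of \eqref{DI} satisfy $Y\le Y'$ on $[0,\tau]$.
\item[(ii)] For a.e.\ $(\omega,t)$, all pasts $\gamma\succeq\gamma'$ at time $t$, all $(y,z,u)\in\X$ and all $0\le\kappa\in L^1(m)\cap L^2_m$,
\[
F(t,(y,z,u+\kappa),\gamma)+\int_E\kappa\,dm\ge F(t,(y,z,u),\gamma').
\]
\end{itemize}
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(i). Let $\Theta^0=\Theta[\xi,0]$, and let $\Theta^{n+1}=\Theta[\xi,b^{n+1}]$ solve the BSDE without delay whose driver is $F(t,\cdot,\Theta^n_t)$. If $b$ is the drift of the solution of \eqref{DI}, then \eqref{lin} gives
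\[
\|b^{n+1}-b\|_{\cH^2}^2\le LT(1+T)\big(\|b^{n+1}-b\|_{\cH^2}^2+\|b^n-b\|_{\cH^2}^2\big).
\]
By (A2), $b^n\to b$, so $Y^n(t)\to Y(t)$ in $L^2$. Define $\Theta^{\prime n}$ in the same way from $\xi'$. Clearly $Y^0\le Y^{\prime0}$.

Suppose that $Y^n\le Y^{\prime n}$. The predictable set $\{Y^n_-+U^n>Y^{\prime n}_-+U^{\prime n}\}$ contains no atom of $N$, so it is null. By Fubini's theorem, $\Theta^{\prime n}_t\succeq\Theta^n_t$ a.e. We apply (ii) with $\kappa=(u-u'+r)^-$, then (A1), and optimize over $r$ by Lemma \ref{trunc}. With $\mu=\sqrt L+1$, this gives
\[
F(t,(y,z,u),\Theta^n_t)-F(t,(y',z',u'),\Theta^{\prime n}_t)\le\sqrt L|y-y'|+g_\mu(z-z',u-u').
\]
Lemma \ref{max} yields $Y^{n+1}\le Y^{\prime\,n+1}$, and (i) follows in the limit.

\medskip
(i)$\Rightarrow$(ii). Assume that (i) holds and (ii) fails. We shall steer two ordered solutions, on an event of positive probability, along pasts that violate (ii).

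\medskip\noindent\emph{Step 1: reduction to deterministic paths.}
Let $E_j\uparrow E$ be sets of finite measure. Let $\mathcal O$ be the set of pairs $x\succeq x'$ in $\X$ whose $u$-components vanish outside some $E_j$. It is convex, and dense in the set of all ordered pairs. A \emph{test pair} is a continuous piecewise linear map $(\gamma,\gamma'):[-T,T]\to\mathcal O$ which equals a constant $((c,0,0),(c',0,0))$ on $[-T,0]$.

If $t>0$ and $\alpha(\{-t\})=0$, every ordered pair of pasts at time $t$ is an $L^2(\alpha)$-limit of segments $(\gamma_t,\gamma'_t)$ of test pairs. Indeed, one approximates by step functions with values in $\mathcal O$ and interpolates on sets of small $\alpha$-measure. By separability and (A1), it suffices to check (ii) for countably many test pairs and countably many $(y,z,u,\kappa)$. So there are a test pair and points $x=(y,z,u+\kappa)$, $x'=(y,z,u)$ such that the bounded predictable process
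\[
\phi(t)=F(t,x,\gamma_t)-F(t,x',\gamma_t')+\int_E\kappa\,dm
\]
is negative on a set of positive measure. We fix these data, and a set $E_j$ outside which all $u$-components of the test pair vanish.

We have $\Pi_n\phi\to\phi$ and $\Pi_n|F^0|^2\to|F^0|^2$ a.e. Hence there are $\eta,H>0$ with the following property. For every small $h=2^{-n}T$, there are a grid point $s\in(0,T)$ and an event $A_0\in\F_s$ of positive probability on which
\begin{equation}\label{bad}
\E_s\int_I\phi\,dt\le-\eta h,\qquad\E_s\int_I|F^0|^2dt\le Hh,\qquad\text{where }I=(s,s+h].
\end{equation}
Below, the constants $C$ do not depend on $h$, on $s$ or on the events chosen.

\medskip\noindent\emph{Step 2: steering.}
We modify the test pair on $[-T,s]$ in three ways. First, we replace it on $[s-h^2,s]$ by the linear interpolation that ends at $((y,0,0),(y,0,0))$. Second, we add $(2h,0,0)$ to its first member. Third, $N$ has finitely many atoms in $[0,s]\times E_j$, so there is a deterministic finite union $J$ of rational intervals, of total length at most $h^2$, which contains all their times on an event $A_1\subset A_0$ of $\F_s$ with $\P(A_1)>0$. We set both $u$-components to zero on $J$.

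Call the resulting paths $\bar\gamma=(\bar y,\bar z,\bar u)$ and $\bar\gamma'=(\bar y',\bar z',\bar u')$. The functions $\bar y,\bar y'$ are continuous, and
\begin{equation}\label{gap}
\bar\gamma\succeq\bar\gamma'+(2h,0,0),\qquad\int_{-T}^s\big(|\bar\gamma-\gamma|^2+|\bar\gamma'-\gamma'|^2\big)dt\le Ch^2.
\end{equation}
For $k\in\mathcal C$, let $(Z,U)$ equal $(\bar z+k,\bar u)$ on $[0,s]$ and $(z,u+\kappa)$ on $I$. Define $Y$ on $[0,s+h]$ by the forward equation
\[
Y(t)=\bar y(0)-\int_0^tb(r)dr+M^{Z,U}(t),\qquad b(r)=F(r,\Theta(r),\Theta_r),\quad\Theta=(Y,Z,U).
\]
Its drift is Lipschitz in the uniform norm of the past of $Y$, so it has a unique solution, with square integrable supremum. Define $Y',b'$ likewise from $\bar\gamma'$ and $k'\in\mathcal C$, with controls $(z,u)$ on $I$.

On $A_1$, the path
\[
w(t)=\bar y(t)-\bar y(0)+\int_0^tF(r,\bar\gamma(r),\bar\gamma_r)dr-M^{\bar z,\bar u}(t)
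\]
is continuous on $[0,s]$. Gronwall's lemma gives
\[
\sup_{[0,s]}|Y-\bar y|\le C\Big(\sup|k|+\sup_{[0,s]}\Big|\int_0^\cdot k\,dW-w\Big|\Big),
\]
and similarly for $Y'$. By Lemma \ref{steer} and the countability of $\mathcal C$, we can fix $k,k'$, bounded by $h$, such that the event
\[
A=A_1\cap\Big\{\sup_{[0,s]}\big(|Y-\bar y|\vee|Y'-\bar y'|\big)<h\Big\}\in\F_s
\]
has positive probability.

Let $\sigma$ be the minimum of $s$ and the first time at which $|Y-\bar y|\vee|Y'-\bar y'|>h$. By \eqref{gap}, on $[0,\sigma]$ we have $Y_-\ge Y'_-$ and $Y_-+U\ge Y'_-+U'$. Hence $Y(\sigma)\ge Y'(\sigma)$ almost surely. Also $\sigma=s$ on $A$, so
\[
\tau=\sigma\one_{A^c}+(s+h)\one_A
\]
is a stopping time. Stopped at $\tau$, both $Y$ and $Y'$ solve \eqref{DI}.

\medskip\noindent\emph{Step 3: estimates on $I$.}
Write $\E_A=\E[\,\cdot\,|A]$ and $\Delta=\sup_I|Y-y|$. On $A$ we have $|Y(s)-y|\le3h$ and $\int_{-T}^s|\Theta-\gamma|^2dt\le Ch^2$. Separating the cases $t+v\le s$ and $t+v>s$, we get
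\[
\int_I\int|\Theta-\gamma|^2(t+v)\,\alpha(dv)dt\le\int_{-T}^s|\Theta-\gamma|^2dt+\alpha([-h,0))\int_I|\Theta-\gamma|^2dt.
\]
Therefore, on $A$,
\begin{equation}\label{err}
\int_I|b(t)-F(t,x,\gamma_t)|^2dt\le Ch\big(\Delta^2+h+\alpha([-h,0))\big).
\end{equation}
The forward equation, Doob's inequality, \eqref{bad} and \eqref{err} give $\E_A\Delta^2\le Ch+Ch^2\E_A\Delta^2$. So $\E_A\Delta^2\le Ch$ for small $h$. The same estimates hold for $Y'$. Since $\alpha([-h,0))\to0$, the process $\chi=b-b'+\int_E\kappa\,dm$ satisfies
\begin{equation}\label{small}
\E_A\int_I|\chi-\phi|^2dt=o(h).
\end{equation}

\medskip\noindent\emph{Step 4: contradiction.}
On $A$,
\[
Y(\tau)-Y'(\tau)=\zeta+\int_I\int_E\kappa(e)N(dt,de),\qquad\zeta=Y(s)-Y'(s)-\int_I\chi\,dt,
\]
and $\E_A\zeta^2\le Ch^2$. Let $\tilde Y$, with drift $\tilde b$, solve \eqref{DI} with maturity $\tau$ and terminal value $Y(\tau)-\zeta\one_A$. This value is at least $Y'(\tau)$, both on $A$ and on $A^c$. By (i), $\tilde Y(s)\ge Y'(s)$ on $A$. By \eqref{stab}, $\E\int_0^\tau|\tilde b-b|^2dt\le Ch^2\P(A)$. Thus $\E_A\int_I|\tilde b-b|^2dt\le Ch^2$, however small $\P(A)$ is. With \eqref{bad} and \eqref{small}, we obtain
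\[
0\le\E_A[\tilde Y(s)-Y'(s)]=\E_A\int_I(\chi+\tilde b-b)dt\le-\eta h+o(h).
\]
This is impossible for small $h$.
\end{proof}

\begin{corollary}
Assume {\rm(A1)}, {\rm(A2)} and the comparison principle {\rm(i)}. Then, a.e., $F(t,x,\gamma)$ does not depend on the $z$-component of the past $\gamma$. If it does not depend on the $y$-component of the past, it does not depend on the past at all.
\end{corollary}
\begin{proof}
Take $\kappa=0$ in (ii). Two pasts that differ only in their $z$-components are ordered both ways, which proves the first claim. Two pasts with bounded $u$-components can be ordered either way by replacing their $y$-components with suitable constants. Such pasts are dense, which proves the second claim.
\end{proof}

\section{Robust optimal stopping problem for delayed risk measures}
Let $\mathbb A$ be a compact metric space. Let $(f^a)_{a\in\mathbb A}$ be monetary generators with a common constant $\mu$ and uniformly bounded values at $0$. We assume that, for each $X$, $f^a(t,X,z,u)$ is continuous in $(a,z,u)$. Let $\mathcal A$ be the set of predictable processes $\delta$ with values in $\mathbb A$. Then $f^\delta(t,\cdot)=f^{\delta(t)}(t,\cdot)$ and $f=\min_af^a$ are monetary generators.

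Let $\psi\in\cS^\infty$. Denote by $\rho^{\delta,\tau}=-X^{\delta,\tau}$ the risk induced by $f^\delta$ for the position $\psi(\tau)$ with maturity $\tau$. Starting from $\sigma\in\T$, the agent chooses $\tau\ge\sigma$ to minimize her worst-case risk. When $\mathbb A$ is a single point, Theorem \ref{rep} shows that this covers optimal stopping for every risk measure satisfying (R1)--(R4).

Let $X^T$ be the non-reflected solution with generator $f$, maturity $T$ and terminal value $\psi(T)$, and fix $c>\|X^T\|_\infty\vee\|\psi\|_\infty$. Let $(Y^\sigma,Z,U,K)$ solve \eqref{RBSDE} with the same data and the obstacle
\[
S^\sigma=-c\,\one_{[0,\sigma)}+\psi\,\one_{[\sigma,T]}.
\]
For $\eps\ge0$ put $\tau_\eps=\inf\{t\ge\sigma:Y^\sigma(t)\le\psi(t)+\eps\}$. By measurable selection, there is $\delta^*\in\mathcal A$ such that $f^{\delta^*}=f$ along $(Y^\sigma,Z,U)$.

\begin{theorem}\label{stop}
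Under the assumptions of this section, for every $\sigma\in\T$,
\[
\essinf_{\tau\ge\sigma}\,\esssup_{\delta\in\mathcal A}\rho^{\delta,\tau}(\sigma)=\esssup_{\delta\in\mathcal A}\,\essinf_{\tau\ge\sigma}\rho^{\delta,\tau}(\sigma)=-Y^\sigma(\sigma),
\]
and $\tau_\eps$ is $\eps$-optimal for every $\eps>0$. If $\psi$ is l.u.s.c.\ along stopping times, then $(\tau_0,\delta^*)$ is a saddle point.
\end{theorem}
\begin{proof}
Write $Y=Y^\sigma$. All the assertions follow once we prove that
\begin{equation}\label{saddle}
X^{\delta^*,\tau}(\sigma)\le Y(\sigma)\le X^{\delta,\tau_\eps}(\sigma)+\eps\qquad\text{for all }\tau\ge\sigma,\ \delta\in\mathcal A,
\end{equation}
for $\eps>0$, and also for $\eps=0$ in the l.u.s.c.\ case. Since $Y(\tau)\ge\psi(\tau)$, the process $Y$ is a supersolution of the equation that defines $X^{\delta^*,\tau}$. Theorem \ref{wp} gives the first inequality.

In the same way $Y\ge X^T$, so $Y_->S^\sigma_-$ on $(0,\sigma]$. On $(\sigma,\tau_\eps]$ we have $Y_-\ge S^\sigma_-+\eps$. Hence $K(\tau_\eps)=0$ if $\eps>0$. If $\psi$ is l.u.s.c.\ along stopping times, so is $S^\sigma$. Then $K$ is continuous, because $Y$ solves the equation without delay with driver \eqref{frozen} and $X=Y$. Since $Y>\psi$ on $[\sigma,\tau_0)$, we also get $K(\tau_0)=0$.

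In both cases $Y(\cdot\wedge\tau_\eps)$ solves the non-reflected equation with generator $f$ and terminal value $Y(\tau_\eps)\le\psi(\tau_\eps)+\eps$. Since $f^\delta\ge f$, the process $X^{\delta,\tau_\eps}+\eps$ is a supersolution of that equation. Theorem \ref{wp} gives the second inequality of \eqref{saddle}.
\end{proof}

\begin{remark}
Without delay, $Y^\sigma(\sigma)=Y^0(\sigma)$ by \cite[Theorem 4.1]{QS}. With delay this fails, however small the Lipschitz constant. Take the single generator $\lambda(X(0)-X(t-))$ of Example \ref{ex} and $\psi=\one_{[0,s)}$, with $0<s<T$. Every $\tau\ge s$ pays $0$, so $Y^s(s)=0$. But $Y^0=1$ on $[0,s)$ and $Y^0(t)=1-e^{-\lambda(T-t)}$ on $[s,T]$, so $Y^0(s)>0$. The equation reflected from time $0$ remembers rewards that are no longer available.
\end{remark}

\end{document}
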